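# How Many Continuous Covariates Identify a Binary Game with Correlated Types?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Vuong and Xu identify $I$-player binary games with correlated private types under a support condition that, in a smooth model, calls for $I$ continuous covariates. This paper determines how far that number can be lowered. We study smooth games with exogenous covariates and a single regular monotone equilibrium. There are $k$ continuous covariates, which may enter every payoff, and discrete player-specific shifters. First, we prove a lower bound. Match the groups of $k+1$ jointly interacting players to distinct members. A player used by every maximum matching is generically (in the sense of Baire) not identified, even if the marginal type distributions are known. Second, the bound is attained. Every other player is generically identified, up to location and scale for each value of her shifter, if the discrete cells outnumber the payoff coefficients and either $k\ge2$ or the margins are known. Under these conditions the threshold for unrestricted payoffs is $k=I-1$, and one continuous covariate suffices exactly when the interaction network is a tree. Third, if $I\ge3$, payoffs are unrestricted and the only covariates are scalar continuous player-specific shifters, generic identification survives when one player has no shifter, but not when two have none.

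**Keywords:** Identification, Discrete Game, Copula, Discrete Instruments, Matching

**JEL:** C14, C31, C35, C57

## 1. Introduction

When private types are correlated, a player's belief about her rivals depends on her own type. The belief that enters the equilibrium condition is that of the indifferent type, and it is not a choice probability. Liu, Vuong and Xu (2017, henceforth LVX) recover it by differentiating joint choice probabilities with respect to marginal ones. With exclusion restrictions and rank conditions, they then identify payoffs and the type distribution nonparametrically. The differentiation rests on their Assumption SC, which gives the vector of $I$ marginal choice probabilities a support of dimension $I$. If these probabilities are smooth in the covariates, one needs as many continuous covariates as players. In this paper, we ask how many are really needed.

Earlier work treats other cases. With independent types, beliefs are observed. Discrete exclusion restrictions then suffice if the type distribution is known (Bajari, Hong, Krainer and Nekipelov, 2010), and continuous excluded regressors handle an unknown distribution (Lewbel and Tang, 2015). Liu and Lin (2026) count the environments needed in dynamic games with independent shocks of known law. With dependent unobservables, Xu (2014) is parametric, Wan and Xu (2014) use linear payoffs and large support, Aguirregabiria and Mira (2019) use finite mixtures, and de Paula and Tang (2020) test for multiple equilibria. For nonparametric payoffs and an unrestricted copula, we know of no result that goes below dimension $I$ or shows where one must stop.

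We make three contributions. First, we give a lower bound. With $k$ continuous covariates, each group of $k+1$ interacting players has a copula margin that is observed only on a hypersurface. Its normal derivative is unobserved and can absorb one member's equilibrium condition. A player who is used in every maximum matching of such groups to their members is generically not identified. Known margins and additional values of the discrete shifters do not help.

Second, we show that this is the only obstruction, provided an order condition holds and either $k\ge2$ or the margins are known. All remaining players are then generically identified, although the continuous covariates satisfy no exclusion restriction. For the unrestricted payoffs of LVX with $I\ge5$, unknown margins and $m$-valued shifters, generic identification holds if and only if $k\ge I-1$ and $m\ge3$. At $k=I-1$ the marginal choice probabilities lie in a null set, so the derivatives used by LVX cannot be computed from the data. Beliefs and payoffs are instead identified together. Discrete instruments replace continuous ones by different mechanisms in Torgovitsky (2015), D'Haultfœuille and Février (2015) and Brinch, Mogstad and Wiswall (2017).

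Third, we turn to scalar continuous player-specific shifters. With unrestricted payoffs and $I\ge3$, generic identification requires exactly $I-1$ of the players to have one.

Our notion of genericity is topological, as in McManus (1992). The link between ranks and matchings is classical (Dulmage and Mendelsohn, 1958; Edmonds, 1967). Counting Taylor coefficients to rule out a functional representation goes back to Hilbert's (1902) discussion of his thirteenth problem.

Section 2 sets out the model. Section 3 gives the lower bounds and Section 4 the identification result. Section 5 treats continuous player-specific shifters, and Section 6 concludes. Proofs are in the appendices.

## 2. Model and Equilibrium

Players $i\in[I]=\{1,\dots,I\}$, $I\ge2$, choose $Y_i\in\{0,1\}$. Action 0 pays zero and action 1 pays $\pi_i(Y_{-i},X)-U_i$, where $U_i$ is private. The covariates $X=(W,Z)$ are independent of $U$ and have support $\mathcal W\times\mathcal Z$, where
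$$\mathcal W=[0,1]^k,\quad k\ge1,\qquad \mathcal Z=\prod_i\{1,\dots,m_i\}.$$
We call $z\in\mathcal Z$ a *cell*.

Let $\mathcal K$ be a known family of nonempty subsets of $[I]$, called *coalitions*. It is closed under taking nonempty subsets, and its pairs form a connected graph on $[I]$. Payoffs are
$$\pi_i(y_{-i},x)=\sum_{S\in\mathcal K,\ S\ni i}\beta_{iS}(w,z_i)\prod_{j\in S\setminus i}y_j .$$
The vector $\beta_i=(\beta_{iS})_S$ has $p_i$ entries. The entry for $S=\{i\}$ is the *intercept*, and the others are *interaction coefficients*. Unrestricted payoffs correspond to $\mathcal K$ containing all nonempty sets, so that $p_i=2^{I-1}$.

Let $Q_i$ be the quantile function of $U_i$, $C$ the copula of $U$, and $C_S$ its margin on $S$. Smooth means $C^\infty$.

**Assumption SP** (Smooth Primitives). *Each $\beta_{iS}(\cdot,z_i)$ is smooth. Each $Q_i$ is smooth on $(0,1)$ with $\inf Q_i'>0$. The copula is smooth, with positive density, on $[0,1]^I$.*

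**Assumption SM** (Strict Monotonicity). *For each $i$, the infimum of $Q_i'(a_i)-\sum_{S\ni i}\beta_{iS}(x)\,\partial_i^2C_S(a_S)$ over $x$ and $a\in(0,1)^I$ is positive.*

Under SM, the strategies $Y_i=\mathbf 1\{U_i\le Q_i(\alpha_i)\}$ with $\alpha\in(0,1)^I$ form a Bayesian Nash equilibrium if and only if
$$Q_i(\alpha_i)=\beta_i\cdot g_i\quad\text{for all }i,\qquad\text{where } g_{iS}=\partial_iC_S(\alpha_S). \tag{1}$$
This is the equilibrium condition of LVX. The number $g_{iS}$ is the probability that the indifferent type of player $i$ assigns to all of $S\setminus i$ choosing 1. In particular $g_{i\{i\}}=1$. The Jacobian of (1) in $\alpha$ is
$$J_{ij}=\mathbf 1\{i=j\}\,Q_i'(\alpha_i)-\sum_{S\ni i,j}\beta_{iS}\,\partial_i\partial_jC_S(\alpha_S).$$

**Assumption RE** (Regular Equilibrium). *One equilibrium $\alpha(x)\in(0,1)^I$ is played at each $x$. It is smooth in $w$, and $J$ is nonsingular.*

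A *structure* is a tuple $(\beta,Q,C,\alpha)$ satisfying SP, SM and RE. It belongs to model $\mathcal M_2$ of LVX. Two structures are observationally equivalent if and only if they have the same $\alpha$ and the same $C_T(\alpha_T(x))$ for all $x$ and all $T\subseteq[I]$.

**Definition 1.** Player $i$ is *identified* at a structure if every observationally equivalent structure has $\tilde g_i=g_i$ and, for each $z_i$, there are constants $c$ and $\lambda>0$ with
$$\tilde\pi_i=c+\lambda\pi_i,\qquad \tilde Q_i(\alpha_i)=c+\lambda Q_i(\alpha_i) \tag{2}$$
at all $x$ with this $z_i$. With *known margins*, only structures with $\tilde Q=Q$ are compared, and we require $c=0$ and $\lambda=1$.

The constants for two values of $z_i$ agree when the two conditional supports of $\alpha_i(X)$ share two points. Hence the overlap argument of LVX (Definition 2) reduces them to a single normalization whenever it applies.

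For fixed $Q$, let $\mathcal M_Q$ be the set of structures with the $C^\infty$ topology on $(\beta,C,\alpha)$. It contains games without interaction, so it is nonempty. It is locally closed in a separable Fréchet space, so it is a Baire space. By the implicit function theorem, every small change in the payoffs and the copula gives a structure with a unique nearby $\alpha$. A property is *generic* if, for every $Q$, it holds on a residual subset of $\mathcal M_Q$, that is, on a set containing a countable intersection of dense open sets.

## 3. Nonidentification

Let $\mathcal H=\{S\in\mathcal K:|S|=k+1\}$.

**Definition 2.** A *matching* assigns some of the coalitions in $\mathcal H$ to distinct players, each coalition to one of its members. The set $D$ consists of the players left unassigned by at least one matching of maximum size.

**Example 1.** Let $k=2$, and let $\mathcal H$ consist of $\{4,5,6\}$ and the four triples in $\{1,2,3,4\}$. Then $D=\{5,6\}$.

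**Theorem 1.** *For any $m_1,\dots,m_I$, a generic structure has the following property. Each point of a dense subset of $\mathcal W$ has a neighborhood $N$ such that, for every smooth $\gamma$ that vanishes outside $N$ and has $\gamma_i=0$ for $i\in D$, and for all small $|\varepsilon|$, there is an observationally equivalent structure with payoffs $\beta+\varepsilon\gamma$ and the same $Q$.*

*In particular, generically no player outside $D$ is identified, even with known margins.*

*Proof.* See Appendix B.1. ∎

To see where matchings come from, let $M=\partial\alpha/\partial w$, an $I\times k$ matrix, and let $M_S$ collect its rows in $S$. For $S\in\mathcal H$, let $\nu_S\in\mathbb R^S$ have entries $\nu_{iS}=\pm\det M_{S\setminus i}$ with alternating signs, so that $M_S^\top\nu_S=0$. Adding $t_S\nu_S$ to $\nabla C_S$ does not change the derivatives of $C_S$ along the observed hypersurface. It changes the right side of (1) by $At$, where
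$$A_{iS}=\beta_{iS}\,\nu_{iS}\ \ (i\in S\in\mathcal H),\qquad A_{iS}=0\ \ (i\notin S). \tag{3}$$
A change in the payoff of player $i$ alone can be absorbed when the unit vector $e_i$ lies in the column space of $A$. Generically this happens exactly when $i\notin D$.

Unknown margins create two further obstructions.

**Proposition 1.** *Let the margins be unknown. If $k=1$, or if $|\mathcal Z|\le m_ip_i$, then each $\mathcal M_Q$ has a nonempty open subset on which player $i$ is not identified.*

*Proof.* See Appendix B.2. ∎

## 4. Nonparametric Identification

We begin with a case in which the identifying equations can be written down.

**Example 2.** Let $I=2$ and $k=1$, with known margins and nonzero interaction coefficients. Put $P=\Pr(Y_1=Y_2=1\mid X)$. The data give $\partial_wP=\sum_i\partial_iC(\alpha)\,\partial_w\alpha_i$, which is one equation for two beliefs. Eliminating the beliefs with (1) yields
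$$\partial_wP(w,z)=\sum_{i=1}^2\partial_w\alpha_i(w,z)\,\big[\theta_i(w,z_i)\,Q_i(\alpha_i(w,z))+\eta_i(w,z_i)\big],$$
where $\theta_i=1/\beta_{i\{1,2\}}$ and $\eta_i=-\beta_{i\{i\}}\theta_i$. At each $w$ this is a linear system of $m_1m_2$ equations in $2(m_1+m_2)$ unknowns.

The example suggests comparing the number of cells with the number of payoff coefficients.

**Assumption OC** (Order Condition). $|\mathcal Z|>\sum_{i\in D}m_ip_i$.

**Theorem 2.** *Suppose that OC holds, and that $k\ge2$ or the margins are known. Then generically every player in $D$ is identified. If $\mathcal H$ is empty, OC can be replaced by $|\mathcal Z|>\max_im_ip_i$.*

*Proof.* See Appendix C. ∎

The conclusion is global: the competing structure need not be generic or close to the true one. The proof shows that a false payoff function forces the true copula to satisfy a differential equation in many cells. A generic copula can satisfy no more such equations than there are unknown functions of $w$, which contradicts OC.

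Under the hypotheses of Theorem 2, the set of identified players is therefore generically equal to $D$. We record the leading cases.

**Corollary 1.** *Suppose that OC holds, and that $k\ge2$ or the margins are known.*

*(i) Let $\mathcal K$ consist of all sets of at most $q$ players, $2\le q\le I$. Generically, all players are identified if $k\ge\min(q,I-1)$, and none is otherwise.*

*(ii) Let $k=1$. Generically, all players are identified if the graph of $\mathcal K$ is a tree, and none is otherwise.*

*Proof.* (i) If $k\ge\min(q,I-1)$, then $\mathcal H$ is empty or equals $\{[I]\}$, so $D=[I]$. Otherwise the cyclic intervals $\{i,\dots,i+k\}$ are distinct members of $\mathcal H$. Assigning each to its first element uses every player, so $D=\emptyset$.

(ii) Root a spanning tree at any player and assign each edge to its endpoint farther from the root. If the graph is a tree, this matching is maximum and omits the root. If there is another edge, put the root at one of its endpoints and assign that edge to the root. ∎

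**Corollary 2.** *Let payoffs be unrestricted, the margins unknown, and $m_i=m$ for all $i$. Exclude the two cases $(I,k,m)=(3,2,3)$ and $(4,3,3)$. Then all players are generically identified if and only if*
$$k\ge\max(2,I-1)\quad\text{and}\quad m\ge3 .$$

*Proof.* Necessity follows from Proposition 1 and from Theorem 1, since $D=\emptyset$ for $k\le I-2$. If $k\ge I$, then $\mathcal H$ is empty and $m^I>m2^{I-1}$. If $k=I-1\ge2$, then OC reads $(m/2)^{I-1}>I$. This holds for $m\ge4$, and for $m=3$ when $I\ge5$. ∎

## 5. Discussion: Continuous Player-Specific Shifters

Assumption ER of LVX splits the covariates among the players. Consider that design with unrestricted payoffs and $X=(X_1,\dots,X_k)$ supported on $[0,1]^k$, where $1\le k\le I$. For $i\le k$, the coefficients $\beta_i$ depend on $x_i$ only. For $i>k$, they are constant. Structures and genericity are defined as before, within this class. Assumption SC of LVX requires $k=I$.

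**Theorem 3.** *Let $I\ge3$ in this design.*

*(i) If $k\ge I-1$, then generically all players are identified with unknown margins, with a single pair $(c,\lambda)$ for each player.*

*(ii) If $k\le I-2$, then for every $Q$ there is a nonempty open set of structures with the following property. For every smooth $\gamma$ obeying the exclusion restrictions and all small $|\varepsilon|$, some observationally equivalent structure has payoffs $\beta+\varepsilon\gamma$ and the same $Q$.*

*Proof.* See Appendix D. ∎

Thus one player can do without any shifter. Once two players have none, there is an open set of games whose payoffs can be moved in every direction without changing the data.

## 6. Conclusion

For smooth games with unrestricted payoffs and at least three players, the support condition of LVX can generically be lowered by exactly one dimension. Moreover, the excluded variation can be entirely discrete. With restricted interactions, and under the hypotheses of Theorem 2, a matching problem determines which players are identified.

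These results are generic and do not decide identification at a prescribed structure, such as a symmetric one. The proof of Theorem 2 uses high-order derivatives and does not supply an estimator. We do not claim that OC is necessary, and the two cases excluded from Corollary 2 remain open.

## Appendix A. Preliminaries

### A.1. Matchings

For $R\subseteq[I]$, let $\mu(R)$ be the largest size of a matching that uses only players in $R$. Call an $I\times|\mathcal H|$ matrix *patterned* if its $(i,S)$ entry is zero whenever $i\notin S$. Its rows in $R$ have rank at most $\mu(R)$, with equality outside a proper algebraic subset of the patterned matrices (Edmonds, 1967). Call the matrix *full* if equality holds for every $R$.

For a full matrix, $i\in D$ if and only if deleting row $i$ preserves the rank. Equivalently, some left null vector has a nonzero $i$th entry. All left null vectors are therefore supported on $D$, and
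$$\mu(D\setminus i)=\mu(D)\qquad(i\in D). \tag{4}$$

No player in $D$ belongs to a coalition with more than $k+1$ members. To see this, suppose that $i\in T\in\mathcal K$ with $|T|=k+2$, and take a matching that omits $i$. Delete its pairs whose player lies in $T$. Then assign the $k+2$ sets $T\setminus j$ cyclically to the members of $T$. The new matching is larger.

### A.2. Perturbing the copula

**Lemma 1.** *Fix $\eta\in(0,1/2)$. For each $T\subseteq[I]$ with $|T|\ge2$, let $h_T$ be smooth on $[0,1]^T$. If the $h_T$ are small enough, there is a copula $\tilde C$ satisfying SP with $\tilde C_T=C_T+h_T$ on $[\eta,1-\eta]^T$ for every such $T$. Moreover, $\tilde C\to C$ as $h\to0$.*

*Proof.* Take a smooth $\chi$ with compact support in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. Take a smooth $\omega$ with $\omega=0$ on $[0,1-\eta]$ and $\omega(1)=1$. Put
$$\tilde C(a)=C(a)+\sum_{|S|\ge2}h_S(a_S)\prod_{j\in S}\chi(a_j)\prod_{j\notin S}\omega(a_j),$$
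summing over subsets of $[I]$. The sum vanishes when some $a_j=0$. Setting $a_j=1$ outside $T$ removes the terms with $S\not\subseteq T$, so the univariate margins are unchanged. On $[\eta,1-\eta]^T$ the terms with $S\subsetneq T$ also vanish. The density stays positive for small $h$. ∎

### A.3. General points

An interior point $w\in\mathcal W$ is *general* for a structure if the following hold.

**(G1)** For each $i$, the numbers $\alpha_i(w,z)$, $z\in\mathcal Z$, are distinct. Any $p_i$ or fewer of the vectors $g_i(w,z)$ are linearly independent.

**(G2)** In every cell:

- all interaction coefficients are nonzero;
- $\beta_{iS}\beta_{jT}\ne\beta_{iT}\beta_{jS}$ whenever $i\ne j$ both belong to coalitions $S\ne T$;
- all entries and principal minors of $J^{-1}$ are nonzero;
- all minors of $M$ are nonzero, and the matrix $A$ in (3) is full.

**(G3)** Let $F$ be the field generated over $\mathbb Q$ by the following numbers, for all $z$: the values and derivatives of $\beta$ at $(w,z)$; those of $Q_i$ at $\alpha_i(w,z)$; and the first and second derivatives of $C_S$ at $\alpha_S(w,z)$, for $S\in\mathcal K$ with $|S|\ge2$. Then the derivatives of order at least three of these $C_S$ at these points are algebraically independent over $F$.

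**(G4)** For $S\in\mathcal H$ and $z\in\mathcal Z$, the only $x$ with $\alpha_S(x)=\alpha_S(w,z)$ is $(w,z)$.

**Lemma 2.** *For a generic structure, general points are dense in $\mathcal W$.*

*Proof.* We use the Kuratowski–Ulam theorem: a residual subset of a product with second countable second factor has residual sections over a residual subset of the first factor (Oxtoby, 1980, Chapter 15). It thus suffices to show that the conditions hold for a residual set of pairs (structure, $w$). Conditions G1 and G2 are open. We prove density with $w$ fixed, changing the copula by Lemma 1.

*G2.* Fix a cell, and keep $\alpha(w,z)$ and $g(w,z)$ fixed. Three groups of quantities can be varied freely and independently near their current values:

- the interaction coefficients, by adding constants and offsetting them in the intercepts;
- the Hessians of the $C_S$ at $\alpha_S(w,z)$;
- the matrix $M$, by adding to the intercepts affine functions that vanish at $w$, since row $i$ of $JM$ is $\sum_Sg_{iS}\nabla\beta_{iS}$.

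Each requirement holds outside an algebraic subset of these variables, so we only need that subset to be proper. This is clear for $\beta$ and $M$. For $A$, fix $M$ with nonzero minors and vary $\beta$. For the principal minors of $J^{-1}$, take zero Hessians. For an off-diagonal entry $(i,j)$, keep nonzero only the mixed derivatives of the pair copulas along a simple path from $i$ to $j$. The relevant cofactor is then a product of nonzero entries of $J$.

*G1.* If $z_j\ne z'_j$, add a constant to the intercept of player $j$ at $z_j$. This leaves $\alpha(w,z')$ fixed and moves $\alpha_i(w,z)$ at the nonzero rate $(J^{-1})_{ij}$. So the $\alpha_i(w,z)$ can be made distinct.

Next choose vectors $g_i'(z)$ near $g_i(w,z)$, with intercept entry 1 and the required independence. Put $\alpha_i'(z)=Q_i^{-1}(\beta_i\cdot g_i'(z))$. As the points are distinct, a small change in the copula gives $\partial_iC_S(\alpha'_S(z))=g'_{iS}(z)$ in all cells. Then $\alpha'(z)$ is the new equilibrium at $(w,z)$.

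*G3.* Under G1, finitely many derivatives $v$ of order at least three can be varied freely while the generators $u$ of $F$ stay fixed. Let $P(u,v)$ be a polynomial over $\mathbb Q$, and let $P_0(u)$ be one of its coefficients as a polynomial in $v$. The set $\{P_0(u)\ne0,\ P(u,v)=0\}$ is locally closed with empty interior, hence nowhere dense. Countably many such sets cover all failures of G3.

*G4.* Under G1 and G2 there is an open ball $N$ around $w$ such that, for all nearby structures, $\alpha_S$ is injective on $N\times\mathcal Z$. Condition G4 then says that $\alpha_S(w,z)$ avoids the compact set $\alpha_S((\mathcal W\setminus N)\times\mathcal Z)$, which is an open condition. That set is null because $|S|>k$. Changes in the intercepts supported in $N$ leave it fixed and move $\alpha(w,z)$ over an open set. This gives density. ∎

## Appendix B. Nonidentification

### B.1. Proof of Theorem 1

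**Lemma 3.** *Let $N$ be $\mathcal W$ or a closed cube in its interior. Suppose that:*

*(a) for $S\in\mathcal H$, the matrix $M_S$ has rank $k$ on $N\times\mathcal Z$, and G4 holds at every $w\in N$;*

*(b) in each cell, some minor of $A$ of order $\mu([I])$ has no zero on $N$.*

*Let $\gamma$ be smooth, vanish outside $N$, and have $\gamma_i=0$ for $i\in D$. Then for small $|\varepsilon|$ there is an observationally equivalent structure $(\beta+\varepsilon\gamma,Q,\tilde C,\alpha)$.*

*Proof.* Let $A^\varepsilon$ be (3) with $\beta+\varepsilon\gamma$ in place of $\beta$. It is patterned, so by (b) its rank on $N$ is $\mu([I])$ for small $\varepsilon$. Deleting a row $i\notin D$ lowers the rank, so $e_i$ lies in its column space. Hence
$$A^\varepsilon t=-\varepsilon\,(\gamma_i\cdot g_i)_{i\in[I]} \tag{5}$$
is solvable. The minor in (b) gives a smooth solution $t(w,z)$ that vanishes outside $N$ and tends to zero in $C^\infty$ as $\varepsilon\to0$. If $N=\mathcal W$, extend $\alpha$ and the formula for $t$ slightly beyond $\mathcal W$, and cut $t$ off there.

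For $S\in\mathcal H$, condition (a) implies that $(w,z,s)\mapsto\alpha_S(w,z)+s\nu_S(w,z)$ is a diffeomorphism near $N\times\mathcal Z\times\{0\}$. In these coordinates set
$$h_S=t_S(w,z)\,|\nu_S(w,z)|^2\,s\,\zeta(s),$$
and extend by zero. Here $\zeta$ is a smooth cutoff equal to 1 near 0. By (a) and compactness, its support can be chosen so small that $h_S$ vanishes near $\alpha_S(x)$ for every $x$ outside the coordinate neighborhood. Therefore
$$h_S(\alpha_S(x))=0,\qquad \nabla h_S(\alpha_S(x))=t_S(x)\nu_S(x)\qquad\text{for all }x.$$

Apply Lemma 1 with $h_T=0$ for $T\notin\mathcal H$, and with $\eta$ so small that all $\alpha(x)$ lie in $(\eta,1-\eta)^I$. By (5), $\alpha$ solves (1) for the new payoffs and copula. All the values $C_T(\alpha_T(x))$ are unchanged. Assumptions SM and RE persist for small $\varepsilon$. ∎

By G2 and the openness of G4, a small cube around a general point satisfies (a) and (b). Lemmas 2 and 3 give the first claim of Theorem 1. For the second, let $\gamma$ be a nonconstant bump in the intercept of a player $i\notin D$. This violates (2). ∎

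### B.2. Proof of Proposition 1

Take a structure with a general point $w_0$. Replace $w$ by $w_0+\varepsilon w$ in $\beta$ and $\alpha$. For small $\varepsilon>0$, the new structure has three properties that persist under perturbation:

- the sets $\alpha_i(\mathcal W,z)$ are disjoint;
- $\nabla\alpha_i$ never vanishes;
- any $p_i$ or fewer of the vectors $g_i(w,z)$ are independent at every $w$.

If $k=1$, add a small multiple of $w$ to the intercept of player $i$. Define $\tilde Q_i$ on the disjoint intervals by $\tilde Q_i(\alpha_i)=\tilde\beta_i\cdot g_i$. Extend it so that $\tilde Q_i-Q_i$ is small and compactly supported.

If $|\mathcal Z|\le m_ip_i$, make a small compactly supported change in $Q_i$ that violates (2). For each $(w,z_i)$, the equations $\tilde\beta_i\cdot g_i=\tilde Q_i(\alpha_i)$ number at most $p_i$ and are independent. They have a smooth solution near $\beta_i$.

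In both cases $C$ and $\alpha$ are unchanged, and (2) fails. ∎

## Appendix C. Proof of Theorem 2

Fix a structure for which the points satisfying G1–G3 are dense. Let $(\tilde\beta,\tilde Q,\tilde C,\alpha)$ be observationally equivalent to it. Start from any open ball $N\subset\mathcal W$, and shrink it so that G1 and G2 hold throughout. We will shrink $N$ finitely many more times.

### C.1. Residuals and slices

Define residuals using the true beliefs:
$$r_i=\tilde Q_i(\alpha_i)-\tilde\beta_i\cdot g_i .$$
Differentiating $\tilde C_S(\alpha_S)=C_S(\alpha_S)$ gives $M_S^\top(\nabla\tilde C_S-\nabla C_S)=0$. The two gradients therefore agree if $|S|\le k$, and differ by some $t_S\nu_S$ if $S\in\mathcal H$. Players in $D$ belong to no larger coalition. Equation (1) for the competing structure thus gives
$$r_D=\tilde A_D\,t, \tag{6}$$
where $\tilde A$ is (3) with $\tilde\beta$ in place of $\beta$, and subscripts select rows.

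A *slice* is a pair $(i,z_i)$ with $i\in D$. Its cells are those with this value of $z_i$. The slice is *right* if $\tilde\pi_i=c+\lambda\pi_i$ on $N$ for constants $c$ and $\lambda>0$. It is *wrong* if this holds on no ball in $N$. After shrinking $N$, every slice is right or wrong, and every $r_i(\cdot,z)$ is identically zero or nowhere zero. Further shrinking preserves these properties.

### C.2. A counting lemma

An *identity* in cell $z$ is an equation $\Phi=0$, valid on $N$, where $\Phi$ is a polynomial over $\mathbb Q$ in
$$\beta,\quad\tilde\beta,\quad Q_i'(\alpha_i),\quad\tilde Q_i(\alpha_i),\quad\tilde Q_i'(\alpha_i),\quad g,\quad M,$$
all evaluated at $(w,z)$. Its *order* is $o=1$ if $M$ is absent and $o=2$ otherwise.

Fix $w_0\in N$ and write $v=w-w_0$. Hold $\beta,Q,\tilde\beta,\tilde Q$ fixed, and regard $\alpha,g,M$ as determined by the $C_S$ through (1). For $l\ge2$, add to each $C_S$ with $|S|\ge2$ a homogeneous polynomial $h_S$ of degree $l+o$ in $a_S-\alpha_S(w_0,z)$. By (1), the change in $\alpha$ is
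$$J^{-1}b(v)+O(|v|^{l+o}),\qquad b_j(v)=\sum_{S\ni j,\ |S|\ge2}\beta_{jS}\,(\partial_jh_S)(M_Sv), \tag{7}$$
with $J,\beta,M$ evaluated at $(w_0,z)$. Consequently $\Phi$ changes by
$$\sum_S(\sigma_Sh_S)(M_Sv)+O(|v|^{l+1}), \tag{8}$$
where $\sigma_S$ is a homogeneous constant-coefficient differential operator of order $o$ that does not depend on $l$.

For $1\le d\le k$, call the identity *$d$-regular* if, at every $w_0\in N$, some $\sigma_S$ with $|S|\ge\max(2,d)$ is nonzero.

**Lemma 4.** *Let $d\ge2$, or let the margins be known. Suppose that each cell in a set $E$ has a $d$-regular identity of order $o$. Suppose also that the components of $\tilde\beta$ in these identities are rational functions, with real coefficients and nonvanishing denominators, of:*

- *$f$ smooth functions of $w$;*
- *the components of $\beta$;*
- *the functions $g_i(\cdot,z')$ and $\tilde Q_i(\alpha_i(\cdot,z'))$ with $z'\notin E$.*

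*Then $|E|\le f$.*

*Proof.* Take $w_0\in N$ satisfying G3, and let only the first $d$ coordinates of $v$ vary. Put $b_n=\binom{n+d}{d}$.

Let $V_n$ be the set of derivatives of the $C_S$ of orders $2+o,\dots,n+o$ at the points $\alpha_S(w_0,z)$, $z\in E$. Let $F'$ be generated over $F$ by the lower-order derivatives at these points and by all derivatives at the points of the other cells. By G3, $V_n$ is algebraically independent over $F'$. Implicit differentiation of (1) shows that, for $z'\notin E$, the derivatives of $\alpha(\cdot,z')$ of positive order and all Taylor coefficients of $g(\cdot,z')$ lie in $F'$.

Form $F_n$ by adjoining to $F'$ the real constants in the hypothesis, the Taylor coefficients through degree $n$ of the $f$ functions, and the derivatives through order $n+1$ of each $\tilde Q_i$ at the points $\alpha_i(w_0,z)$. Then
$$\operatorname{trdeg}(F_n/F')\le fb_n+O(n).$$
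With known margins, $O(n)$ can be replaced by $O(1)$. In either case the remainder is negligible relative to $b_n$.

Fix $z\in E$ and $2\le l\le n$. The Taylor coefficients of $\Phi$ of degree $l$ vanish. By (8), these are affine equations in the derivatives of order $l+o$ at this cell. Their coefficients lie in the field generated over $F_n$ by the lower-order derivatives.

These equations are linearly independent. Indeed, a nonzero $\sigma_S$ maps the homogeneous polynomials of degree $l+o$ onto those of degree $l$, since its adjoint under the pairing $\langle p,q\rangle=p(\partial)q$ is multiplication by a nonzero polynomial. Also, $v\mapsto M_Sv$ is injective on $\mathbb R^d$ when $|S|\ge d$, by G2. So the leading term in (8) can be any homogeneous polynomial of degree $l$ on $\mathbb R^d$.

Adjoin the elements of $V_n$ in increasing order of differentiation. Each cell of $E$ supplies $b_n-d-1$ independent equations, so
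$$\operatorname{trdeg}(F_n(V_n)/F_n)\le|V_n|-|E|(b_n-d-1).$$
Since $\operatorname{trdeg}(F_n(V_n)/F')\ge|V_n|$, we get $|E|(b_n-d-1)\le\operatorname{trdeg}(F_n/F')$. Divide by $b_n$ and let $n\to\infty$. ∎

### C.3. A wrong slice has few zero residuals

**Lemma 5.** *In a wrong slice $(i,z_i)$, at most $p_i$ cells have $r_i\equiv0$.*

*Proof.* With known margins, $r_i=(\beta_i-\tilde\beta_i)\cdot g_i$. By G1, $p_i$ such cells would force $\tilde\beta_i=\beta_i$.

Now let $k\ge2$. We find a 2-regular identity of order one in each such cell, involving no component of $\tilde\beta$ other than $\tilde\beta_i(\cdot,z_i)$. Lemma 4 with $f=p_i$ then gives the claim.

Start with $\Phi=r_i$. Let $\tilde J_i$ be row $i$ of $J$ computed from $(\tilde\beta,\tilde Q,C)$, and put $y=\tilde J_iJ^{-1}$. By (7),
$$\sigma_S=\sum_{j\in S}y_j\beta_{jS}\,\partial_j-\mathbf 1\{i\in S\}\,\tilde\beta_{iS}\,\partial_i .$$
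If one of these operators is nonzero at some point, shrink $N$ around that point and stop.

Otherwise, throughout $N$ we have $y_j=0$ for $j\ne i$, and $\tilde\beta_{iS}=y_i\beta_{iS}$ for $|S|\ge2$. The $i$th entry of $\tilde J_i=y_iJ_i$ then gives $y_i=\varphi(\alpha_i)$, where $\varphi=\tilde Q_i'/Q_i'>0$. For a pair $T\in\mathcal K$ containing $i$, we obtain a second identity,
$$\tilde\beta_{iT}\,Q_i'(\alpha_i)-\beta_{iT}\,\tilde Q_i'(\alpha_i)=0 .$$
Its operators are
$$\sigma_S=-\beta_{iT}\,Q_i'(\alpha_i)\,\varphi'(\alpha_i)\sum_{j\in S}(J^{-1})_{ij}\,\beta_{jS}\,\partial_j .$$
By G2, it is 2-regular on a smaller ball unless $\varphi'(\alpha_i)\equiv0$.

In that remaining case $y_i$ is a constant $\lambda>0$. Since $r_i=0$,
$$\tilde\beta_{i\{i\}}-\lambda\beta_{i\{i\}}=\tilde Q_i(\alpha_i)-\lambda Q_i(\alpha_i).$$
The right side has zero gradient in $w$. So the slice is right, a contradiction. ∎

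### C.4. A nonzero residual gives a regular identity

**Lemma 6.** *Fix a cell $z$, and let $B=\{i\in D:r_i\ne0\}$. Suppose that $B$ is nonempty and that the slice $(i,z_i)$ is right for every $i\in R=D\setminus B$. Then, on a smaller ball, the cell has a $k$-regular identity of order two that involves only the $\tilde\beta_i$ with $i\in D$.*

*Proof.* *Step 1: a nontrivial equation.* At fixed $w$, treat $M$ as a variable in $A_D(M)$ and $\tilde A_D(M)$, holding $\beta,\tilde\beta,r$ fixed. Let $\rho$ be the maximum rank of $\tilde A_D(M)$ over $M$. It is lower semicontinuous in $w$, so we may take it constant on $N$. By (6), all minors of order $\rho+1$ of $[\tilde A_D(M)\mid r_D]$ vanish at the true $M(w,z)$. We claim that, at each $w$, one of them is a nonzero polynomial in $M$.

Suppose not. Choose $M$ with $\operatorname{rank}\tilde A_D(M)=\rho$ and $\operatorname{rank}A_R(M)=\mu(R)$. This is possible because both conditions are Zariski open and, by G2, nonempty. For an invertible diagonal $\Lambda$,
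$$\nu_{iS}(\Lambda M)=\Lambda_{ii}^{-1}\Big(\prod_{j\in S}\Lambda_{jj}\Big)\nu_{iS}(M).$$
So the column space of $\tilde A_D(\Lambda M)$ is $\Lambda_D^{-1}$ times that of $\tilde A_D(M)$. It has dimension $\rho$, so it contains $r_D$. Hence $\Lambda_Dr_D$ lies in the column space of $\tilde A_D(M)$ for every $\Lambda$, and so does $e_i$ for every $i\in B$.

The rows of $\tilde A_R$ are positive multiples of those of $A_R$. It follows that $\rho=|B|+\mu(R)$. But for $i\in B$, (4) gives
$$\rho\le\mu(D)=\mu(D\setminus i)\le\mu(R)+|B|-1.$$
This contradiction proves the claim.

Let $\Phi$ be a minor that is a nonzero polynomial in $M$ at some $w$. If $\Phi_M=\partial\Phi/\partial M$ vanishes at $M(w,z)$ throughout $N$, replace $\Phi$ by one of its partial derivatives that is a nonzero polynomial at some $w$. Such a derivative exists, since a nonzero polynomial with a zero is not constant. The degree falls at each replacement, so the process stops. On a smaller ball we obtain an identity with $\Phi_M\ne0$.

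*Step 2: regularity.* Let $\psi_a$ be row $a$ of $(J^{-1})^\top\Phi_M$. By (7),
$$\sigma_S=\sum_{a,b\in S}\beta_{aS}\,(\psi_a\cdot M_b)\,\partial_a\partial_b .$$
The nonzero rows of $\Phi_M$ lie in $L=\bigcup_{S\in\mathcal H}S$. The principal submatrix of $J^{-1}$ on $L$ is invertible, so $\psi_a\ne0$ for some $a\in S\in\mathcal H$.

Suppose that $\sigma_T=0$ for all coalitions with $|T|\ge\max(2,k)$. The coefficient of $\partial_a^2$ in $\sigma_S$ gives $\psi_a\cdot M_a=0$. If $k=1$, this contradicts $M_a\ne0$.

If $k\ge2$, take any $b\in S\setminus a$. The coefficient of $\partial_a\partial_b$ gives
$$\beta_{aT}\,(\psi_a\cdot M_b)+\beta_{bT}\,(\psi_b\cdot M_a)=0$$
both for $T=S$ and for a $k$-element subset $T\subset S$ containing $a$ and $b$. These two equations are independent by G2, so $\psi_a\cdot M_b=0$. Thus $M_S\psi_a=0$, which contradicts $\operatorname{rank}M_S=k$. ∎

### C.5. Completing the proof

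*Local conclusion.* Let $n_i$ be the number of wrong slices of player $i$. For a wrong slice $s=(i,z_i)$, let $G_s$ be the set of its cells with $r_i\equiv0$. Lemma 5 gives $|G_s|\le p_i$. Let $E$ be the set of cells outside $\bigcup_sG_s$ with $r_D\ne0$. Lemma 6 applies to every cell of $E$.

In a right slice, $\tilde\beta_i$ is determined by $\beta_i$ and two constants. In a wrong slice $s$, it satisfies
$$\tilde\beta_i\cdot g_i(\cdot,z')=\tilde Q_i(\alpha_i(\cdot,z')),\qquad z'\in G_s .$$
These equations are independent by G1, and their cells lie outside $E$. On a smaller ball they express $\tilde\beta_i$ through $p_i-|G_s|$ of its components. Lemma 4 with $d=k$ gives
$$|E|+\sum_s|G_s|\le\sum_{i\in D}n_ip_i .$$
Every cell of a wrong slice lies in $E$ or in some $G_s$. With $\tau=\max_{i\in D}n_i/m_i$, it follows that
$$\tau|\mathcal Z|\le\sum_{i\in D}n_ip_i\le\tau\sum_{i\in D}m_ip_i .$$
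By OC, $\tau=0$. Then $E$ is empty as well. So all slices are right and $r_D\equiv0$, which gives (2) on $N$.

If $\mathcal H$ is empty, $r\equiv0$ by (6). Lemma 5 alone then rules out wrong slices when $|\mathcal Z|/m_i>p_i$ for all $i$.

*Beliefs.* Equation (6) now gives $A_Dt=0$. Suppose that $t_S\ne0$ and $i\in S\cap D$. Then $e_S$ lies outside the row space of $A_D$. By (4), $e_i$ lies outside its column space. Changing the entry $(i,S)$ would therefore raise the rank above $\mu(D)$, which is impossible. Hence $\tilde g_i=g_i$ on $N$ for $i\in D$.

*Global conclusion.* The initial ball was arbitrary, so these conclusions hold on a dense open subset of $\mathcal W$, with locally constant $c$ and $\lambda$. Fix a cell and define smooth functions on all of $\mathcal W$ by
$$\lambda(w)=\frac{\tilde Q_i'(\alpha_i)}{Q_i'(\alpha_i)},\qquad c(w)=\tilde Q_i(\alpha_i)-\lambda(w)Q_i(\alpha_i).$$
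Since $\nabla\alpha_i\ne0$ on the dense open set, they coincide there with the local constants. Their gradients vanish on a dense set, so they are constant. They depend on the cell only through $z_i$. By continuity, (2) and $\tilde g_i=g_i$ hold everywhere. If $\tilde Q=Q$, the formulas give $\lambda=1$ and $c=0$. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

*Part (i).* Since $k\ge2$, we can choose $m$ with
$$m^k>(km+I-k)\,2^{I-1}.$$
For each $i\le k$, take distinct points $\xi_{i1},\dots,\xi_{im}\in(0,1)$, and set $x_i=\xi_{iz_i}+w_i$ for $w$ near 0. This gives a local model of the form in Section 2, with $m_i=m$ for $i\le k$ and $m_i=1$ otherwise. Here $D=[I]$ and OC holds.

We claim that G1–G3 hold at $w=0$ for a residual set of pairs (structure, $\xi$). The proof of Lemma 2 uses three kinds of perturbation for these conditions. Changes in the copula are available as before. Adding a constant to a coefficient at one value of $z_i$ is done with a function that is constant near $\xi_{iz_i}$ and zero near the other grid points, or with a constant if $i>k$. Only the variation of $M$ needs a new argument.

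We have $M=J^{-1}\Gamma$, where the only possibly nonzero entries of the $I\times k$ matrix $\Gamma$ are $\Gamma_{ii}=\beta_i'(x_i)\cdot g_i$, $i\le k$. Make these nonzero by perturbing the slopes of the intercepts, and arrange the conditions on $\beta$ in G2. Each pair $i\ne j$ belongs to the distinct coalitions $\{i,j\}$ and $[I]$. By the determinant condition in G2, their mixed second derivatives move $J_{ij}$ and $J_{ji}$ independently. Pure second derivatives move the diagonal of $J$.

Thus the interaction coefficients and $J$ vary freely while $\Gamma$ stays fixed. The map $J\mapsto J^{-1}\Gamma$ is a submersion, so the interaction coefficients and $M$ also range over an open set. This gives G2, and G1 and G3 follow as before.

The map $(\xi,w)\mapsto(\xi_{il}+w_i)_{i,l}$ is continuous and open. Apply the Kuratowski–Ulam theorem twice. For a generic structure and a dense set of grids $\xi$, the points $w$ satisfying G1–G3 are dense near 0. The local conclusions of Appendix C.5, which do not use G4, therefore hold on a dense open subset of $[0,1]^k$. Its last paragraph, with $x$ in place of $w$, makes $c$ and $\lambda$ global constants.

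*Part (ii).* Now $D=\emptyset$ and $\mu([I])=I$. The argument for G2 just given holds for every $k\le I$. With a single cell, it supplies a structure satisfying G2 at an interior point $x^0$. Replace $x$ by $x^0+\delta x$, which preserves the exclusion restrictions. For small $\delta>0$, each $\alpha_S$ with $S\in\mathcal H$ embeds the cube, and one $I\times I$ minor of $A$ has no zero. These properties hold on an open set of structures. Lemma 3 with $N=\mathcal W$ gives the result. ∎
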